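# Unconditional Recovery of Episodic Coordination in Switching Marked Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a birth-time gated Hawkes process, a hidden two-state chain switches on extra excitation from a few senders to a few receivers. The existing recovery theorem for this model asks for exposure $\pi T\gtrsim\alpha^{-2}\log K$, where $\pi$ is the active fraction, $\alpha$ the weakest strength and $K$ the network size. It assumes an accurate regime posterior, restricted curvature and accurately known nuisance parameters. We remove these assumptions for stable networks of bounded routine degree and known routine decay rate. For weak episodes of bounded mean length, the minimax horizon is of order $\log K/\{\pi^2\alpha^2(\Delta^2+\alpha^2)\}$, where $\Delta$ is the gap between the two decay rates. Recovery therefore remains possible when the rates coincide. We also determine, up to constants, when the earlier exposure law is attainable as $\pi\to0$: episodes must last at least of order $\alpha^{-2}\log(1/\pi)$. One estimator attains all these rates without knowing the regime parameters.

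## 1 Introduction

A group of neurons, traders or accounts may interact during short episodes and behave routinely otherwise. An observer sees only timestamped events and wants to know who sends and who receives the episodic excitation. Anonymous (n.d.), cited below as [A], models this situation by a Hawkes process in which each event keeps the hidden regime of its birth.

The recovery result of [A], its Theorem 3, gives exact sender and receiver sets with probability $1-\delta$. For fixed subgroup size and embedding dimension, its exposure condition is

$$\pi T\gtrsim \alpha^{-2}\log(K/\delta).\tag{1}$$

That theorem assumes a nearly exact E-step, a curvature condition, a score bound and concentration of exposure. It also assumes that the routine network, mark weights and decay rates are known or estimated with negligible error. It leaves open how long one must observe the process when these conditions are not granted.

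This paper makes three contributions.

1. The law of the unlabelled events identifies both kernel blocks, with no separation condition (Theorem 1).
2. One estimator recovers senders and receivers under assumptions on the model parameters alone (Theorem 2). The couplings need not be weak or of low rank, and the two roles may overlap.
3. Lower bounds show that its horizon is optimal for both short and long episodes, and they determine when (1) is attainable (Theorem 3 and Corollary 1).

## 2 Related Work

Markov-modulated Hawkes processes were studied by Wang et al. (2012) and Wu et al. (2022). Bonnet & Robin (2025) prove identifiability of a discrete-time switching model. Jung & Lee (2026) let a hidden signal drive the baselines and obtain generic local identification in dimensions two and three. These works do not give finite-sample recovery of a gated network.

Linkerhägner et al. (2026) show that time of order $\log K$ is necessary and sufficient for a static, sparse, weakly coupled network with known decay. Mossel & Sridhar (2026) recover the undirected dependency graph of a sparse nonstationary network in time $\log^{100}K$, assuming a gap between self- and cross-excitation. Neither separates routine from episodic edges. Our problem is also related to the learnability limits for two-state hidden Markov models (Abraham et al., 2021), but our observations feed back through an unknown network.

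Several of our tools come from earlier work. Mossel & Sridhar count short-window patterns and compare the counts with their conditional means. The preprint arXiv:2612.26908 uses the positions of two events in a window to distinguish Hawkes from Cox processes. Testing a candidate neighbourhood against its enlargements follows Bresler et al. (2013), and scale-dependent thresholds follow Dümbgen & Spokoiny (2001). Like Linkerhägner et al., we use Poisson parents in the lower bound. The new ingredients are window statistics with exact null means despite the hidden regime, a sharp separation inequality for them, and a moment bound on the birth-state posterior.

## 3 Switching Marked Point Processes

There are $K\ge2$ event *types*, each an actor–mark pair. The hidden regime $Z(t)\in\{0,1\}$ is a stationary exogenous Markov chain with rates $\eta_{\rm on},\eta_{\rm off}>0$. Put

$$\eta=\eta_{\rm on}+\eta_{\rm off},\qquad \pi=\eta_{\rm on}/\eta,\qquad L=1/\eta_{\rm off},$$

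so that $L$ is the mean episode length. As in [A], the process starts empty, and given $Z$ its intensity is

$$\lambda_i(t)=\nu_i+\sum_j\int_0^{t-}\big\{B^{(0)}_{ji}\kappa_0(t-s)+Z(s)B^{(1)}_{ji}\kappa_1(t-s)\big\}\,dN_j(s).\tag{2}$$

Here $\kappa_z(t)=\beta_ze^{-\beta_zt}$ and both matrices are nonnegative. Only $N$ on $[0,T]$ is observed.

The sending and receiving *strengths* are $b_j=\sum_iB^{(1)}_{ji}$ and $b^{\rm in}_i=\sum_jB^{(1)}_{ji}$. The targets are $S_g=\{j:b_j>0\}$ and $S_h=\{i:b_i^{\rm in}>0\}$, with union $S$. Types $i,j$ are *routine neighbours* if $B^{(0)}_{ij}+B^{(0)}_{ji}>0$. We write $\Delta=|\beta_0-\beta_1|$.

In [A], $B^{(1)}$ is the Kronecker product of a gated actor matrix and a row-stochastic mark matrix. Every sending or receiving actor then has a type whose corresponding strength is at least the weakest coupling $\alpha_{\min}$. Assigning an actor a role whenever one of its types has that role therefore turns Theorem 2, with $\alpha=\min(\alpha_{\min},1)$, into exact recovery of the gate supports of [A].

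## 4 Identifiability and Recovery

**Theorem 1 (Identifiability without separation).** *Suppose all $\nu_i$ are positive. For any $T>0$, the law of $N$ on $[0,T]$ determines $\nu$, $B^{(0)}\kappa_0$ and $B^{(1)}\kappa_1$. The decay rates may be unknown and may be equal.*

The proof is in Appendix A.1. For finite samples we use a quantitative form of stability.

**Assumption 1.** *For some $\Gamma\ge2$, $k\ge2$ and $d_0\ge1$:*

1. *$\nu_i,\beta_0,\beta_1\in[1/\Gamma,\Gamma]$, $\pi\le1/2$ and $L\ge1$.*
2. *$B=B^{(0)}+B^{(1)}$ has spectral radius below one. The row sums of $B$ and the column sums of $(I-B)^{-1}$ are at most $\Gamma$.*
3. *$|S|\le k$, and every type has at most $d_0$ routine neighbours.*

The column-sum bound says that mean event rates would stay bounded if the regime were always active. Throughout, $v=k+d_0+1$, $\alpha\in(0,1]$ and $\delta\in(0,1/8]$. Constants $c,C>0$ depend only on $\Gamma$.

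**Theorem 2 (Unconditional support recovery).** *There is $C_v=v^C$ with the following property. Under Assumption 1, the estimator of Section 5 satisfies*

$$\{j:b_j\ge\alpha\}\subseteq\widehat S_g\subseteq S_g,\qquad \{i:b_i^{\rm in}\ge\alpha\}\subseteq\widehat S_h\subseteq S_h$$

*with probability at least $1-\delta$, provided that either*

*(a) with $\Delta_L=\Delta(\Delta+1/L)$,*

$$T\ge C_v\left[\frac{\log(K/\delta)}{\pi^2\alpha^2(\alpha+\Delta_L)^2}+\frac{L\log(1/\delta)}{\pi}\right],$$

*or (b) $\alpha^2L\ge C_v$ and*

$$T\ge C_v\,\pi^{-1-C_v/(\alpha^2L)}\left[\frac{\log(K/\delta)}{\alpha^2}+L\log(1/\delta)\right].$$

*Besides the data, the estimator uses only $\Gamma,v,\beta_0$ and $\delta$.*

Appendix A.2 contains the proof. Table 1 compares the hypotheses with those of [A].

*Table 1: What becomes of the hypotheses of the conditional theorem.*

| Hypothesis in [A] | Status here |
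|---|---|
| Accurate regime posterior | Not used (Lemma 1) |
| Score bound and exposure concentration | Replaced by proved bounds (Lemmas 2–4) |
| Restricted curvature | Replaced by a proved inequality (Lemma 5) |
| Dormant–active separation | Not needed |
| Accurately known nuisance parameters | Only $\beta_0$ and a routine degree bound are needed |

To state the converse, fix $(K,\Gamma,k,d_0,\pi,L,\beta_0,\beta_1,\alpha)$. Consider all models with these values that satisfy Assumption 1 and whose nonzero strengths are at least $\alpha$. Let $T^\star$ be the infimum of the horizons at which some estimator returns $(S_g,S_h)$ with probability at least $1-\delta$ in every such model. The estimator may know all the fixed values.

**Theorem 3 (Necessary observation time).** *For a sufficiently small $c$, put*

$$\theta=\min\left\{1,\ \frac{c}{\alpha^2L+\alpha\sqrt{\log(1/\pi)}}\right\}.$$

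*Then*

$$T^\star\ge c\left[\frac{\log(K/\delta)}{\pi^{1+\theta}\alpha^2}+\frac{L\log(1/\delta)}{\pi}\right],\tag{3}$$

*even if $B^{(0)}=0$ is known. If $\theta=1$, then over the full class*

$$T^\star\ge\frac{c\log(K/\delta)}{\pi^2\alpha^2(\Delta^2+\alpha^2L)}.\tag{4}$$

**Corollary 1 (Minimax horizons).** *Fix $\Gamma,k,d_0$.*

1. *Short episodes. If $\theta=1$, and either $L$ is bounded above or $\Delta$ is bounded below, then*
$$T^\star\asymp\frac{\log(K/\delta)}{\pi^2\alpha^2(\Delta^2+\alpha^2)}.$$
2. *Long episodes. If $\alpha^2L\ge2C_v\log(1/\pi)$, then*
$$T^\star\asymp\frac1\pi\left[\frac{\log(K/\delta)}{\alpha^2}+L\log(1/\delta)\right].$$
3. *Validity of (1). Along any parameter sequence with $\pi\to0$, we have $T^\star=O\big(\log(K/\delta)/(\pi\alpha^2)\big)$ if and only if*
$$\log(1/\pi)=O(\alpha^2L)\quad\text{and}\quad \alpha^2L\log(1/\delta)=O(\log(K/\delta)).$$

Both statements are proved in Appendix A.3. The second condition in part 3 only ensures that the record contains an episode. The first shows that total active exposure does not govern recovery by itself: the exposure must arrive in long enough pieces. When it does not, no estimator achieves (1), so the hypotheses of [A] cannot hold there with uniform constants.

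## 5 Estimator

The estimator uses windows in which a small set of types produces just one event. An early event must stay childless for longer than a late one, so its position carries information about its fertility. A sender has two fertility levels, and a non-sender has one. For receivers, we examine the residual from a routine intensity just after such an event.

**Window statistics.** Put $M=100\Gamma^4v$, $h=1/M$, $t_n=2nh$ and $\bar n=\lfloor T/2h\rfloor$. Window $n$ is $(t_n,t_n+2h]$, for $0\le n<\bar n$. For a set $V$ of types, define

$$X_l(t)=\int_0^te^{-(t-s)/\Gamma}dN_l(s),\qquad G_n=\mathbf 1\Big\{\sum_{l\in V}X_l(t_n)\le M\Big\}.$$

For $j\in V$ and $t\in[h,2h]$, define a measure $\mu_{n,t}$ on $(-h,0)$. It is the unit mass at $s$ if $G_n=1$ and the only $V$-event in $(t_n,t_n+t)$ has type $j$ and occurs at $t_n+t+s$. Otherwise it is zero. For a set $A$ of windows, $i\in V$ and a candidate intensity $\lambda'$, put

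$$\Xi_A^{V,j}=\sum_{n\in A}\mu_{n,2h},\qquad \Upsilon_A^{V,j,i}=\sum_{n\in A}\int_h^{2h}\mu_{n,t}\,\{dN_i(t_n+t)-\lambda'(t_n+t)\,dt\}.$$

We identify densities with measures and use the Hilbert norm $\|\mu\|^2=\int_{-h}^0\mu((x,0))^2dx$. We also write

$$x_z(s)=e^{\beta_zs},\qquad y_z(s)=x_z(s)-1.$$

**Selections.** For $1\le m\le J\le\bar n$, split the first $J\lfloor\bar n/J\rfloor$ windows into $J$ consecutive blocks of equal size. A *selection* $A$ is a union of $m$ of these blocks. For a large constant $C_0=C_0(\Gamma)$, set

$${\rm pen}(A)=m\log(eJ/m),\qquad \tau_A=C_0v\sqrt{|A|\{v\log(K/\delta)+{\rm pen}(A)\}}.$$

**Sender test.** Type $j$ is *cleared* if there are $U\ni j$ with $|U|\le v$, $a'\in[0,\Gamma]$ and $\beta'\in[1/\Gamma,\Gamma]$ such that

$$\min_p\big\|\Xi^{V,j}_A-|A|\,p\,e^{a'y_0}\big\|\le\tau_A$$

for every $V\supseteq U$ with $|V|\le3v$ and every selection $A$. The minimum is over combinations $p$ of $1,e^{-\beta_0s},e^{-\beta's}$ with coefficients in $[0,\Gamma^2M]$.

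**Receiver test.** Type $i$ is *cleared* if there are $U\ni i$ with $|U|\le v$ and

$$\lambda'(t)=\nu'+\sum_{l\in U}B'_l\int_0^{t-}\kappa_0(t-s)\,dN_l(s),\qquad \nu',B'_l\in[0,\Gamma],$$

such that $\|\Upsilon^{V,j,i}_A\|\le\tau_A$ for every $V\supseteq U$ with $|V|\le3v$, every $j\in V$ and every selection $A$.

**Output.** $\widehat S_g$ and $\widehat S_h$ are the types not cleared by the respective tests.

## 6 Conclusion

Senders and receivers can be recovered without reconstructing the hidden timeline. Relative to (1), weak short episodes cost an extra factor $1/\pi$, and equal decay rates cost a further $1/\alpha^2$. Both costs are unavoidable, and both disappear once $\alpha^2L$ is a large multiple of $\log(1/\pi)$.

## 7 Limitations

Theorem 2 needs $\beta_0$ and a routine degree bound. Paper [A] has no degree bound, but assumes the routine block is accurately known. Our dependence on $k+d_0$ is polynomial with a nonexplicit exponent, so we do not improve the nominal subgroup-size dependence in [A]. The estimator is an exhaustive search, and we prove nothing about EM. The bounds need not match outside the regimes of Corollary 1, notably for nearly equal decay rates with $1\ll L\ll\alpha^{-2}$.

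## References

K. Abraham, Z. Naulet and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

Anonymous [A]. Identifiability and recovery of episodic coordination in switching marked point processes. Manuscript under review, n.d.

A. Bonnet and S. Robin. A Markov switching discrete-time Hawkes process: application to the monitoring of bats behavior. arXiv:2507.20153, 2025.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, 42, 2013.

L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15:189–193, 1986.

L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29, 2001.

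A. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11, 1974.

J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

J. Linkerhägner, M. Bortolasi, L. Baldassari, M. de Hoop and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

T. Wang, M. Bebbington and D. Harte. Markov-modulated Hawkes process with stepwise decay. *Ann. Inst. Statist. Math.*, 64, 2012.

*When is a Hawkes process a Cox process?* arXiv:2612.26908, 2026.

J. Wu, O. Ward, J. Curley and T. Zheng. Markov-modulated Hawkes processes for sporadic and bursty event occurrences in social interactions. *Ann. Appl. Stat.*, 16, 2022.

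## A Proofs

Given $Z$, model (2) is a Poisson cluster process (Hawkes & Oakes, 1974). Put $a_j=\sum_iB^{(0)}_{ji}$. A type-$j$ event born in regime $z$ is still childless at age $-s>0$ with probability $\exp\{a_jy_0(s)+zb_jy_1(s)\}$.

An *exponential sum* is a finite real combination of functions $e^{\varrho s}$ with $\varrho$ real. We use the following uniqueness fact.

**(U)** Suppose $\sum_mf_me^{\psi_m}=0$ on an interval, where the $f_m$ are exponential sums and the $\psi_m$ are distinct exponential sums with positive rates ($\psi_m=0$ is allowed). Then every $f_m$ is zero.

Indeed, the identity extends to $\mathbb R$ by analyticity. Among the nonzero terms, the one whose $\psi_m$ is eventually largest would dominate as $s\to+\infty$.

### A.1 Theorem 1: Identifiability

*Proof.* The time and type of the first event determine $\nu$. Fix $t\in(0,T)$. The density of seeing only one event before $t$, of type $j$ at $t+s$, is $\nu_je^{-t\sum_l\nu_l}$ times

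$$(1-\pi)e^{a_jy_0}+\pi e^{a_jy_0+b_jy_1}.$$

For the density with a further type-$i$ event at $t$, the two summands are multiplied respectively by

$$\nu_i+\beta_0B^{(0)}_{ji}x_0\qquad\text{and}\qquad \nu_i+\beta_0B^{(0)}_{ji}x_0+\beta_1B^{(1)}_{ji}x_1 .$$

Both densities are continuous, so the law determines them. By (U), the first reveals whether $b_j>0$. If so, (U) determines both summands of each density, labelled by their order of growth. The ratios of matching summands give both multipliers, and hence both kernels. If $b_j=0$, the active row is zero and the ratio of the densities gives the routine kernel. ∎

### A.2 Theorem 2: Unconditional support recovery

We compute the conditional means of the statistics, bound the noise, count usable windows, prove a deterministic separation inequality, and combine these facts.

Let $\mathcal F_n$ be generated by $N$ and $Z$ up to $t_n$, and let $\mathcal F_n^Z$ also contain the whole path $Z$. Let $V_j$ consist of $S$, $j$ and the routine neighbours of $j$, so $|V_j|\le v$. Note that $1/L\le\eta\le2$.

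**Step 1. Exact window means.** Let $\lambda^\circ_{n,j}(t)$ be the part of $\lambda_j(t_n+t)$ due to the baseline and to events up to $t_n$. It equals $\nu_j$ plus a nonnegative combination of $e^{-\beta_0t}$ and $e^{-\beta_1t}$. If $V\supseteq V_j$ and $G_n=1$, its coefficients are at most $\Gamma^2M$. Let $e_n(t)$ be the probability, given $\mathcal F_n^Z$, of no $V$-event in $(t_n,t_n+t)$.

**Lemma 1.** *If $V\supseteq S$, then $e_n(t)$ is $\mathcal F_n$-measurable. If $V\supseteq V_j$, then $\mathbb E[\mu_{n,t}\mid\mathcal F_n^Z]$ has density*

$$G_ne_n(t)\,\lambda^\circ_{n,j}(t+s)\exp\{a_jy_0(s)+Z(t_n+t+s)\,b_jy_1(s)\}.\tag{5}$$

*Proof.* Given $\mathcal F_n^Z$, the future is a cluster process with immigrant rates $\lambda^\circ_{n,l}$. Until the first $V$-event, only types outside $V$ reproduce. These are not senders, so their offspring law does not involve $Z$. This proves the first claim.

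All possible parents and children of $j$ lie in $V$. A lone $V$-event of type $j$ is therefore exactly an immigrant that is childless at time $t$, while no other cluster has produced a $V$-event. The Mecke formula for the Poisson process of clusters gives (5). ∎

Suppose also that $V\supseteq V_i\cup U$. Set $B'_l=0$ outside $U$, and put $\varepsilon_l=\beta_0(B^{(0)}_{li}-B'_l)$ and $u_l=\beta_1B^{(1)}_{li}$. When $\mu_{n,t}$ has its mass at $s$,

$$(\lambda_i-\lambda')(t_n+t)=\rho_n(t)+\varepsilon_jx_0(s)+Z(t_n+t+s)\,u_jx_1(s),\tag{6}$$

where $\rho_n(t)$ is the $\mathcal F_n$-measurable contribution of baselines and earlier events. Since $\mu_{n,t}$ is predictable, the $n$th term of $\Upsilon$ has conditional mean density equal to the product of (5) and (6), integrated over $t\in(h,2h)$.

**Step 2. Noise and false positives.** The *compensator* of a statistic is the sum of the conditional means of its window terms.

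**Lemma 2.** *With probability at least $1-\delta/2$, every statistic of Section 5, for every candidate $\lambda'$, is within $\tau_A$ of its compensator. This holds for both filtrations.*

*Proof.* Expand $\Upsilon$ into integrals against $dN_i$, against $dt$, and against the routine traces of the types $l\in V$. The absolute values of the coefficients sum to at most $Cv$.

Each resulting window term has total variation, and hence norm, at most $2\Gamma$. Indeed, at most one event of $N_i$ is counted because $i\in V$. Also, each trace is at most $\Gamma(M+1)$ whenever $\mu_{n,t}\ne0$, and it is integrated over a length $1/M$. The terms of $\Xi$ obey the same bound.

For $m$ Hilbert-valued martingale differences of norm at most $D$, the norm of their sum exceeds $x$ with probability at most $2e^{-x^2/(2mD^2)}$ (Pinelis, 1994, Theorem 3.5). There are at most $Cv^2K^{3v}$ basic sequences. Since $\binom Jm\le e^{{\rm pen}(A)}$ and ${\rm pen}(A)\ge\log(eJ)$,

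$$\sum_Ae^{-4\,{\rm pen}(A)}\le\sum_JJ(eJ)^{-3}<1.$$

A union bound completes the proof. ∎

On this event there are no false positives. By (5), a non-sender $j$ is cleared by $U=V_j$, $a'=a_j$ and $\beta'=\beta_1$. A non-receiver $i$ is cleared by $U=V_i$ and $\lambda'=\lambda_i$, for which the compensator is zero.

**Step 3. Usable windows.**

**Lemma 3.** *Let $A$ be a set of windows determined by $Z$, with $|A|\ge Cv\log(K/\delta)$. Given $Z$, with probability at least $1-\delta/8$,*

$$\sum_{n\in A}G_ne_n(2h)\ge|A|/4\qquad\text{for all }V\supseteq S\text{ with }|V|\le3v.$$

*Proof.* We first show that, for every type $l$ and every $0\le f\le1/(4\Gamma^3)$,

$$\log\mathbb E\big[e^{\int f\,dN_l}\mid Z\big]\le4\Gamma^3\|f\|_1.\tag{7}$$

By domination we may take $Z\equiv1$. Put $\phi=B^{(0)}\kappa_0+B^{(1)}\kappa_1$. The log-Laplace functionals of the clusters are the increasing limits, starting from zero, of the iteration

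$$\psi_j^{\rm new}(t)=f(t)\mathbf 1\{j=l\}+\sum_i\int\phi_{ji}(r)\big(e^{\psi_i(t+r)}-1\big)dr.$$

The column sums $w_i\in[1,\Gamma]$ of $(I-B)^{-1}$ satisfy $\sum_jw_jB_{ji}=w_i-1\le(1-1/\Gamma)w_i$. While all $\psi_i\le1/(2\Gamma)$, we have $e^{\psi_i}-1\le(1+\frac1{2\Gamma})\psi_i$. Hence, for $q\in\{1,\infty\}$,

$$\sum_jw_j\|\psi_j^{\rm new}\|_q\le\Gamma\|f\|_q+\Big(1-\frac1{2\Gamma}\Big)\sum_iw_i\|\psi_i\|_q.$$

By induction $\sum_jw_j\|\psi_j\|_q\le2\Gamma^2\|f\|_q$, which also preserves $\psi_j\le1/(2\Gamma)$. The log-Laplace functional of the process is $\sum_j\nu_j\int(e^{\psi_j}-1)$, and (7) follows.

Now $\sum_{n\in A}X_l(t_n)=\int f\,dN_l$ for an $f$ with $\|f\|_\infty\le\Gamma/h$ and $\|f\|_1\le\Gamma|A|$. Apply (7) and Markov's inequality to $hf/(4\Gamma^4)$, and to the indicator of the windows in $A$ divided by $4\Gamma^3$. Outside probability $2Ke^{-h|A|}$, every $l$ satisfies

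$$\sum_{n\in A}X_l(t_n)\le8\Gamma^4|A|,\qquad N_l(\text{windows in }A)\le12\Gamma^3h|A|.$$

So for each $V$, at most $0.24|A|$ windows have $G_n=0$, and at most $0.18|A|$ contain a $V$-event. At least $|A|/2$ windows thus have $G_n=1$ and no $V$-event. This count has compensator $\sum_AG_ne_n(2h)$. By Azuma's inequality, it exceeds the compensator by $|A|/4$ for some $V$ with probability at most $K^{3v}e^{-|A|/32}$. ∎

**Lemma 4.** *Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $H_0\ge L$, $T\ge8H_0$ and $J=\lfloor T/(4H_0)\rfloor$. The $J$ blocks have a common duration $H\in[H_0,8H_0]$. With $\omega_z=\pi_ze^{-H/L}/2$, at least $\omega_zJ/6$ blocks have $Z\equiv z$, outside probability $e^{-\omega_zJ/24}$. Moreover,*

$$\Pr\Big(\sum_{n<\bar n}Z(t_n)>8\pi\bar n\Big)\le2e^{-\pi T/(4L)}.$$

*Proof.* The duration is $H=2h\lfloor T/(2hJ)\rfloor$, which lies in the stated range. Given the path up to the start of the preceding block, an even-numbered block has $Z\equiv z$ with probability at least $\pi_z(1-e^{-\eta H})e^{-H/L}\ge\omega_z$. There are at least $J/3$ such blocks, so binomial domination and Chernoff's bound give the first probability estimate.

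The sampled chain is redrawn from its stationary law with probability $g=1-e^{-2h\eta}\ge h/L$ at each step. Its transition operator $\Pi$ satisfies $e^{gz/4}\Pi f(z)\le(1+g\pi)f(z)$ for $f(z)=1+z$. Thus $\mathbb E\exp\{\frac g4\sum_nZ(t_n)\}\le2e^{g\pi\bar n}$, and Markov's inequality gives the second estimate. ∎

**Step 4. Separation.** For $R\ge2$, a *profile* is a function, together with a representation

$$(\gamma_1+\gamma_2e^{-\eta s})+(\gamma_3+\gamma_4e^{-\eta s})e^{-\beta_0s}+(\gamma_5+\gamma_6e^{-\eta s})e^{-\beta_1s},\qquad|\gamma_m|\le R.$$

It is *positive* if $\gamma_1\ge1/R$ and $\gamma_1+\gamma_2\ge1/R$.

**Lemma 5.** *Consider the following data.*

- *Numbers $\beta_0,\beta_1,\beta'\in[1/\Gamma,\Gamma]$, $\eta\in(0,2]$, $\pi\in(0,1/2]$, $a,b\in[0,\Gamma]$, $|\varepsilon|\le\Gamma^2$ and $0\le u\le\Gamma b$.*
- *Profiles $\tilde P,\tilde Q,\tilde P_0,\tilde P_1$ and positive profiles $P,Q,P_0,P_1$, where the coefficients $\gamma_2,\gamma_4,\gamma_6$ of $P+\pi Q$ vanish.*
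- *Combinations $p,p_0,p_1$ of $1,e^{-\beta_0s},e^{-\beta's}$ with coefficients in $[0,R]$.*

*Put $\sigma=\max(|\varepsilon|,u)$, $\Delta_\eta=\Delta(\Delta+\eta)$ and, for $z\in\{0,1\}$,*

$$\begin{aligned}
D^{\rm s}&=e^{ay_0}\{P+\pi Qe^{by_1}-pe^{\varepsilon y_0}\},\\
D^{\rm r}&=e^{ay_0}\{\sigma\tilde P+\varepsilon x_0P+\pi e^{by_1}[\sigma\tilde Q+(\varepsilon x_0+ux_1)Q]\},\\
D^{\rm s}_z&=e^{ay_0}\{P_ze^{zby_1}-p_ze^{\varepsilon y_0}\},\\
D^{\rm r}_z&=e^{ay_0+zby_1}\{\sigma\tilde P_z+(\varepsilon x_0+zux_1)P_z\}.
\end{aligned}$$

*With the norm taken on $(-1/R,0)$,*

$$\|D^{\rm s}\|\ge R^{-C}\pi b(b+\Delta_\eta),\qquad \|D^{\rm r}\|\ge R^{-C}\pi\sigma(\sigma+\Delta_\eta),\tag{8}$$

$$\max_z\|D^{\rm s}_z\|\ge R^{-C}b,\qquad \max_z\|D^{\rm r}_z\|\ge R^{-C}\sigma.\tag{9}$$

*Proof. Reduction to fixed $R$.* For each inequality, let $g(R)$ be the infimum of the left side divided by the factor multiplying $R^{-C}$, over data for which that factor is positive. The function $g$ is nonincreasing.

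Each squared norm is a polynomial in the coefficients of the profiles and of $p,p_z$. The coefficients of that polynomial are entire functions of $1/R$ and the remaining, bounded, parameters. So $g$ is definable in the real field with restricted analytic functions. Every function on a half-line definable in that structure is eventually bounded by a power of its argument (van den Dries, 1986). Applied to $1/g$, this reduces the lemma to showing $g(R)>0$ for each $R$.

Suppose $g(R)=0$ and take a minimizing sequence. Pass to subsequences so that all bounded quantities converge; in limit expressions, symbols denote their limits. The limit $f$ of positive profiles has a value $f_\infty\ge1/R$ at $+\infty$. This value is $\gamma_1+\gamma_2$ if $\eta\to0$, and $\gamma_1$ otherwise.

For functions, $o(\cdot)$ is meant in the sense of distributions on $(-1/R,0)$. Norm convergence implies this, also after division by the exponential prefactors outside the braces, which we drop. We use the following elimination rule.

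**(E)** Suppose $W+f\to0$ in distributions and the entire functions $f$ converge locally uniformly. Suppose $W$ is an exponential sum of bounded length, with arbitrary coefficients, whose rates converge to limits at most $\varrho$. Then $\lim f$ is $O(s^me^{\varrho s})$ at $+\infty$ for some $m$.

To see this, apply the monic constant-coefficient differential operator whose roots are the rates of $W$. Its limit annihilates $\lim f$.

*First order, senders.* Suppose $D^{\rm s}=o(\pi b(b+\Delta_\eta))$. In the limit, $P+\pi Qe^{by_1}=pe^{\varepsilon y_0}$. By (U), a nonzero limit of $\varepsilon$ would force $P$ or $P+\pi Q$ to vanish. So $\varepsilon\to0$, and (U) gives $p=P+\pi Q$ in the limit.

Put $\ell=\max(|\varepsilon|,\pi b)$, $\bar\varepsilon=\lim\varepsilon/\ell$ and $\bar w=\lim\pi b/\ell$. By (E) with $W=(P+\pi Q-p)/\ell$, the function

$$\bar w\,Q\,\frac{e^{by_1}-1}{b}-\bar\varepsilon\,p\,y_0$$

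has polynomial growth; the fraction means $y_1$ if $b\to0$. At least one of $\bar w,\bar\varepsilon$ is nonzero, and each nonzero term grows at least exponentially. Cancellation requires $b\to0$, $\Delta\to0$ and $\bar wQ_\infty=\bar\varepsilon p_\infty\ne0$. Consequently

$$\frac{\varepsilon}{\pi b}\to\frac{Q_\infty}{p_\infty},\qquad \frac\varepsilon b\to q:=\frac{\pi Q_\infty}{P_\infty+\pi Q_\infty}<1.$$

*First order, receivers.* Suppose $D^{\rm r}=o(\pi\sigma(\sigma+\Delta_\eta))$. Put $\ell=\max(|\varepsilon|,\pi\sigma)$, and let $\bar\varepsilon,\bar w,\bar u$ be the limits of $\varepsilon/\ell$, $\pi\sigma/\ell$ and $\pi u/\ell$. By (E),

$$\bar\varepsilon x_0P+e^{by_1}\{\bar w\tilde Q+(\pi\bar\varepsilon x_0+\bar ux_1)Q\}$$

has polynomial growth. If $\bar\varepsilon=0$, then $\bar u=\bar w=1$ and the growth is at least exponential. So $\bar\varepsilon\ne0$. If $\lim b>0$, the second summand is zero or grows doubly exponentially, so it cannot cancel the first. Hence $b\to0$, $\Delta\to0$ and $\bar uQ_\infty=-\bar\varepsilon(P_\infty+\pi Q_\infty)\ne0$. It follows that $\sigma=O(u)=O(b)$ and $\varepsilon/u\to-q$, with $q<1$ defined as above.

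*Second order, both roles.* Let $\beta$ be the common limit of $\beta_0$ and $\beta_1$, and set $u=b$ in the sender case. In both cases we now have

$$W\pm\varepsilon x_0F+\pi ux_1Q+\pi ub\,E=o\big(\pi u(b+\Delta_\eta)\big).\tag{10}$$

Here $W$ is an exponential sum with nonpositive rates. The function $F$ is $p$ for senders and $P+\pi Q$ for receivers, so it is a constant plus terms of rate at most $-1/\Gamma$. The remainders are, respectively,

$$E=Q\frac{e^{by_1}-1-by_1}{b^2}-p\frac{e^{\varepsilon y_0}-1-\varepsilon y_0}{\pi b^2},\qquad E=\frac{e^{by_1}-1}{b}\Big[\frac\sigma u\tilde Q+\Big(\frac\varepsilon ux_0+x_1\Big)Q\Big].$$

By the first-order relations, these converge locally uniformly. At $+\infty$ their limits are asymptotic to $\frac12(1-q)Q_\infty e^{2\beta s}$ and $(1-q)Q_\infty e^{2\beta s}$.

If $\Delta_\eta=O(b)$, divide (10) by $\pi ub$. Rule (E) with $\varrho=\beta$ contradicts this growth.

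Otherwise we may assume $b=o(\Delta_\eta)$, and the remainder in (10) is negligible. Let $\chi$ be the monic polynomial whose roots are the rates of all terms of $W$, $x_0F$ and $x_1Q$, omitting the constant term of $F$ and the $\gamma_1,\gamma_2$ terms of $Q$. These roots have limits at most $\beta-1/\Gamma$, so $\lim\chi(\beta_1)>0$. Put $\zeta=\beta_1-\beta_0$ and apply $(\partial-\beta_0)\chi(\partial)$ to (10). With $\gamma_1,\gamma_2$ the coefficients of $Q$, this gives

$$\gamma_1\chi(\beta_1)\,\zeta\,x_1+\gamma_2\chi(\beta_1-\eta)(\zeta-\eta)\,x_1e^{-\eta s}=o(\Delta_\eta).$$

If $\eta=o(\Delta)$, division by $\zeta$ gives $\gamma_1+\gamma_2\to0$. If $\Delta=O(\eta)$, applying $\partial-\beta_1+\eta$ and dividing by $\zeta\eta$ gives $\gamma_1\to0$. Both contradict positivity, which proves (8).

*Constant regimes.* Suppose $D_0^{\rm s}$ and $D_1^{\rm s}$ are $o(b)$. By (U), $\varepsilon\to0$ and $p_0=P_0$ in the limit. If $b=O(|\varepsilon|)$ along a subsequence, (E) applied to $D^{\rm s}_0/\varepsilon$ would give $P_0y_0$ polynomial growth. So $\varepsilon=o(b)$. Then (E) applied to $D_1^{\rm s}/b$ gives $P_1(e^{by_1}-1)/b$ polynomial growth, which is false.

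Finally, suppose $D_0^{\rm r}$ and $D_1^{\rm r}$ are $o(\sigma)$. Rule (E) for $z=0$ gives $\varepsilon=o(\sigma)$, so $u/\sigma\to1$. Rule (E) for $z=1$ then gives $x_1P_1$ polynomial growth, which is false. This proves (9). ∎

**Step 5. No strong participant is cleared.** Work on the event of Lemma 2. Suppose a type of strength at least $\alpha$ is cleared, and fix the set $U$ and the parameters that clear it.

For a sender $j$, take $V=U\cup V_j$ and $\varepsilon=a'-a_j$. For a receiver $i$, let $j$ maximize $\max(|\varepsilon_l|,u_l)$ over $l$, and take $V=U\cup V_i\cup V_j$, $\varepsilon=\varepsilon_j$ and $u=u_j$. Then $\sigma\ge\alpha/(\Gamma k)$. In both cases put $a=a_j$ and $b=b_j$.

For a selection $A$, let $D_A$ be the compensated discrepancy divided by $|A|$. That is, replace $\Xi$ or $\Upsilon$ in the test by its compensator, keeping the minimizing $p$. In either filtration,

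$$\|D_A\|\le2\tau_A/|A|.\tag{11}$$

We contradict (11) using selections for which Lemma 3 holds.

For receivers, first consider the case $|\nu_i-\nu'|>3\sigma(M+1)$. When $G_n=1$, we have $|\rho_n-(\nu_i-\nu')|\le2\sigma M$. So (6) has constant sign and modulus at least $\sigma$. By (5) and Lemma 3, $\|D_A\|\ge c\sigma h^{5/2}\ge v^{-C}\alpha$. This is at least as strong as the bounds obtained below, so we may assume $|\rho_n|\le5\sigma(M+1)$ whenever $G_n=1$.

Write $\langle f\rangle=|A|^{-1}\sum_{n\in A}G_ne_n(t)f$. This is evaluated at $t=2h$ for senders and integrated over $t\in(h,2h)$ for receivers.

*Under condition (a).* Let $A$ contain all windows, so ${\rm pen}(A)=1$, and use the filtration $\mathcal F_n$. Put $z_n=Z(t_n)$ and $A_z=\{n:z_n=z\}$. Lemma 4 with $H_0=L$ gives $|A_z|\ge c\pi_z\bar n$ and $|A_1|\le8\pi\bar n$, outside probability $\delta/4$. Lemma 3 then applies to $A_0$ and $A_1$.

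Given $\mathcal F_n$, the mean of $Z(t_n+t)$ is $\bar z_n(t)=\pi+(z_n-\pi)e^{-\eta t}$. By (5) and (6), $D_A$ equals $D^{\rm s}$ or $D^{\rm r}$, with

$$P(s)=\big\langle\lambda^\circ_{n,j}(t+s)\{1-\bar z_n(t+s)\}\big\rangle,\qquad \pi Q(s)=\big\langle\lambda^\circ_{n,j}(t+s)\,\bar z_n(t+s)\big\rangle.$$

The functions $\tilde P,\tilde Q$ are the same averages with an extra factor $\rho_n(t)/\sigma$.

All four are profiles for some $R=v^C\ge M$, because $\sum_n|z_n-\pi|\le9\pi\bar n$. The $\eta$-terms cancel in $P+\pi Q$. For $Q$, Lemma 3 gives

$$\gamma_1=\nu_j\langle1\rangle\ge ch,\qquad \gamma_1+\gamma_2=\nu_j\langle\bar z_n(t)\rangle/\pi\ge\nu_j\langle z_n\rangle/(2\pi)\ge ch.$$

The same argument with $1-z_n$ shows that $P$ is positive. So (8) yields $\|D_A\|\ge v^{-C}\pi\alpha(\alpha+\Delta_L)$. The right side of (11) is at most $v^C\sqrt{\log(K/\delta)/T}$, which contradicts (a) when $C_v$ is large enough.

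*Under condition (b).* Let $\Lambda$ be a large power of $v$, and take $C_v\ge9\Lambda$. Put

$$\xi=\Lambda/(\alpha^2L)\le1,\qquad H_0=L+\Lambda\alpha^{-2}\log(1/\pi)\le L\pi^{-\xi}.$$

Condition (b) implies $T\ge8H_0$. In Lemma 4 we have $\omega_0\ge\omega_1\ge c\pi^{1+8\xi}$ and $\omega_1J\ge c\pi^{1+9\xi}T/L$. So, outside probability $\delta/4$, there are selections $A_0,A_1$, determined by $Z$, each made of $m=\lceil\omega_1J/6\rceil$ blocks, with $Z\equiv z$ on $A_z$. They satisfy

$$|A_z|\ge mH\ge\omega_1T/48\ge cC_v\alpha^{-2}\log(K/\delta),$$

$${\rm pen}(A_z)\le m\log(6e/\omega_1)\le Cm\log(1/\pi)\le C\alpha^2|A_z|/\Lambda.$$

Hence Lemma 3 applies to both, and (11) gives $\|D_{A_z}\|\le Cv^{3/2}\alpha\Lambda^{-1/2}$.

In the filtration $\mathcal F_n^Z$, the function $D_{A_z}$ equals $D_z^{\rm s}$ or $D_z^{\rm r}$. Here $P_z=\langle\lambda^\circ_{n,j}(t+s)\rangle$, and $\tilde P_z$ has the extra factor $\rho_n(t)/\sigma$. These are profiles for some $R=v^C\ge M$ that does not depend on $\Lambda$, and $P_z$ is positive by Lemma 3. So (9) gives $\max_z\|D_{A_z}\|\ge v^{-C}\alpha$, a contradiction for large $\Lambda$.

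In each case, the good events do not depend on the type or on the parameters that clear it. Their total failure probability is at most $\delta/2+\delta/4+2\cdot\delta/8=\delta$. ∎

### A.3 Theorem 3 and Corollary 1: Necessary observation time

**Step 1. Reduction to one pair.** Set all baselines to $1$ and form $K'=\lfloor K/2\rfloor$ disjoint ordered pairs of types. Under $\mathbb P_0$, each pair has one routine edge of weight $\varrho\in\{0,\pi\alpha\}$, and $B^{(1)}=0$. Under $\mathbb P_j$, the edge of pair $j$ is replaced by an active edge of weight $\alpha$. All these models belong to the class.

Suppose an estimator has error at most $\delta$. For some $j$, it outputs pair $j$ with $\mathbb P_0$-probability at most $\delta/K'$. Data processing gives

$${\rm KL}(\mathbb P_j\|\mathbb P_0)\ge(1-\delta)\log(K'/\delta)-\log2\ge c\log(K/\delta).\tag{12}$$

If correctness is required only for nonempty supports, the same argument applies with $1/K'$ in place of $\delta/K'$. It gives $c\log K$ for $K\ge16$.

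Under both laws the sender of pair $j$ is a unit Poisson process, independent of $Z$. Denote its times by $s_l$ and put

$$X^z_t=\sum_{s_l<t}\kappa_z(t-s_l),\qquad Y_t=\sum_{s_l<t}Z(s_l)\kappa_1(t-s_l)\in[0,X_t^1].$$

Let $\mathcal G_t$ contain the whole sender path and the receiver's events up to $t$. From now on expectations are under $\mathbb P_j$. Put $\widehat Y_t=\mathbb E[Y_t\mid\mathcal G_{t-}]$. The receiver's observed intensity is $\widehat\lambda=1+\alpha\widehat Y$ under $\mathbb P_j$, and $1+\varrho X^0$ under $\mathbb P_0$. The point-process likelihood formula and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$ give

$${\rm KL}\le2\int_0^T\big\{\alpha^2\mathbb E(\widehat Y_t-\pi X^1_t)^2+\mathbb E(\pi\alpha X_t^1-\varrho X_t^0)^2\big\}dt.\tag{13}$$

By the Poisson moment formulas, the last expectation is at most $C\pi^2\alpha^2$ for $\varrho=0$. It is at most $C\pi^2\alpha^2\Delta^2$ for $\varrho=\pi\alpha$.

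**Step 2. A moment of the birth-state posterior.** Condition on the sender path, fix $s$, and let $q_t=\mathbb E[Z(t\wedge s)\mid\mathcal G_t]$. Its mean is $\pi$. The point-process filtering equation (Brémaud, 1981, Chapter IV) is

$$dq_t=\mathbf 1_{t<s}\,\eta(\pi-q_t)\,dt+q_{t-}g_t\,(dN_t-\widehat\lambda_tdt),$$

where $N$ counts receiver events and

$$g_t=\frac{\mathbb E[1+\alpha Y_t\mid\mathcal G_{t-},Z(t\wedge s)=1]}{\widehat\lambda_t}-1.$$

We have $g_t\ge-1$ and $\widehat\lambda_tg_t^2\le\alpha^2(X^1_t)^2$.

Put $H_s(t)=\mathbb E[(q_t/\pi)^{1+\theta}\mid\text{sender}]-1$. Then $H_s(0)=0$ and $1\le1+H_s\le\pi^{-\theta}$. Concavity gives $(1+g)^{1+\theta}\le1+(1+\theta)g+\theta g^2$, and it shows that $(q_t/\pi)^\theta$ has mean at most one. With $\epsilon=\theta\alpha^2$, Itô's formula therefore yields

$$H_s'(t)\le-\eta\mathbf 1_{t<s}H_s(t)+\epsilon(X^1_t)^2\{1+H_s(t)\}.\tag{14}$$

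**Step 3. Averaging over the sender.** Let $n_m$ be the sender's count on $[m,m+1)$. These counts are independent and Poisson with mean one. By Cauchy–Schwarz,

$$(X_t^1)^2\le C\sum_{0\le m\le t}e^{-(t-m)/\Gamma}n_m^2=w_t+w_t',$$

where $w_t$ collects the terms with $n_m\le\ell:=c_1/\epsilon$, and $c_1$ is a small constant.

For $0\le y\le1/\ell$,

$$\mathbb E\exp\big(yn_m^2\mathbf 1\{n_m\le\ell\}\big)\le1+y\,\mathbb E[n_m^2e^{n_m}]\le e^{Cy}.$$

In $\int_r^tw$, the weights of the truncated squares are each at most $C$, and they sum to at most $C(t-r)$. Independence and the Poisson tail bound therefore give, in $L^4(\mathbb P_j)$,

$$\Big\|\exp\Big(\epsilon\int_r^tw\Big)\Big\|_4\le e^{C\epsilon(t-r)},\qquad\|w_t\|_4\le C,\qquad\|w'_t\|_4\le Ce^{-\ell}.$$

If the constant in the definition of $\theta$ is small enough, then $\epsilon L\le1$, $C\epsilon\le\min\{\eta/2,1/(2\Gamma)\}$ and $\pi^{-\theta}e^{-\ell}\le1$.

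In (14), bound $w'(1+H_s)$ by $\pi^{-\theta}w'$. For $s\in[m,m+1)$ with $s\le t$, Grönwall's inequality gives

$$H_s(t)\le\bar H_m:=\epsilon\int_0^t\exp\Big\{-\eta(m-r)_++\epsilon\int_r^tw\Big\}(w_r+\pi^{-\theta}w'_r)\,dr.$$

The inequalities of Minkowski and Hölder then give

$$\|\bar H_m\|_2\le C\epsilon(L+t-m)\,e^{(t-m)/(2\Gamma)}.$$

The conditional variance of $q_t$ is at most $\mathcal V_m:=\pi^{1+\theta}(1+\bar H_m)$, because $q_t^2\le q_t^{1+\theta}$. When $\theta=1$, we may instead take $\mathcal V_m=\pi^2\bar H_m$. Now $\widehat Y_t-\pi X_t^1$ is the sum of these centred posteriors at $s=s_l$, with weights $\kappa_1(t-s_l)$. By Cauchy–Schwarz,

$$\mathbb E(\widehat Y_t-\pi X_t^1)^2\le C\sum_{m\le t}e^{-(t-m)/\Gamma}\|X_t^1n_m\|_2\|\mathcal V_m\|_2\le\begin{cases}C\pi^{1+\theta}&\text{always},\\ C\pi^2\alpha^2L&\text{if }\theta=1.\end{cases}$$

Insert these bounds in (13) and compare with (12). The choice $\varrho=0$ gives the first term of (3), and $\varrho=\pi\alpha$ gives (4).

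**Step 4. At least one episode.** Take $\varrho=0$. The processes under $\mathbb P_0$ and $\mathbb P_1$ can be coupled to agree whenever $Z\equiv0$ on $[0,T]$. This event has probability $(1-\pi)e^{-\eta_{\rm on}T}\ge\frac12e^{-2\pi T/L}$, so the two error probabilities sum to at least this amount. Hence

$$T\ge\frac{L}{2\pi}\log\frac1{4\delta}\ge\frac{L}{6\pi}\log\frac1\delta.$$

This gives the second term of (3) and proves Theorem 3. ∎

*Proof of Corollary 1.* In part 1, both $(\alpha+\Delta_L)^2$ and $\Delta^2+\alpha^2L$ are of order $\Delta^2+\alpha^2$. Since $\alpha^2L\le c$, the first term of Theorem 2(a) dominates the second up to a constant, and (4) matches it.

In part 2, the factor $\pi^{-C_v/(\alpha^2L)}$ is bounded, so Theorem 2(b) matches (3).

In part 3, the two conditions make $\alpha^2L\to\infty$ and keep that factor bounded, so Theorem 2(b) gives sufficiency. The second condition is necessary by the second term of (3). If the first fails, then $\alpha^2L=o(\log(1/\pi))$ along a subsequence. Along it $\theta\log(1/\pi)\to\infty$, and (3) gives $\pi\alpha^2T^\star/\log(K/\delta)\ge c\pi^{-\theta}\to\infty$. ∎
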